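\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,parskip,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Search}{\texttt{Search}}
\newcommand{\Est}{\texttt{Est}}
\allowdisplaybreaks

\title{Online Resource Allocation Under Correlated Demand:\\ A Good Spending Plan Is Hard to Find!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online resource allocation when requests are arbitrarily correlated over time and the learner can simulate the future from any history. A \emph{spending plan} is known to suffice for sublinear regret against baselines that follow it. We prove that a plan worth following cannot be found efficiently, even with only \emph{two} budgets. Regret $\epsilon T$ against the optimal online policy requires $(1/\epsilon)^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$ simulator calls. In particular, every algorithm that makes polynomially many calls has regret $T^{1-o(1)}$. The bound is unconditional and allows unlimited computation. It also rules out polynomial sample complexity for multistage stochastic linear programs with two state variables. For a single budget, we nearly determine the cost of computing the optimal pacing multiplier to accuracy $1/T$: we give an algorithm that makes $T^{O(\log T)}$ calls, and we show that $T^{\Omega(\log T/\log\log T)}$ calls are necessary.
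\end{abstract}

\section{Introduction}
This paper concerns a decision maker who serves $T$ requests from $m$ limited resources. Each request offers a reward in exchange for some consumption, and must be answered before the next one arrives. In \emph{online resource allocation} (ORA), the request is seen before the decision. In \emph{online learning with resource constraints} (OLRC), it is seen afterwards. Budget pacing in advertising and network revenue management are the standard examples.

With no information about the future, sublinear regret is impossible. \citet{stradi} showed that a \emph{spending plan}, which prescribes the expected consumption of each round, removes this obstacle. Their algorithms have regret $\widetilde O(\sqrt T)$ for balanced plans and $\widetilde O(T^{3/4})$ for arbitrary ones. The baseline in these bounds must also follow the plan, so the guarantee is only as good as the plan itself. This leaves the question of how to obtain a good one.

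Plans are built from forecasts. When the rounds are independent, very little is needed: one sampled trajectory suffices to compete with the optimum \citep{balseiro,ghuge,faw}. Real demand is correlated, however, and a good plan must react to what it has seen. The natural forecast is then a \emph{simulator}, which samples the future given any history. With a simulator, regret $\epsilon T$ against the optimal online policy is attainable at a cost of $\exp(\mathrm{poly}(1/\epsilon))$ calls per decision \citep{cetin}. One would like a polynomial cost, at least when there are only a few resources. The fractional problem is convex, the decisions do not affect demand, and the controlled state consists of just $m$ numbers.

\paragraph{Contributions} Our main result is that no polynomial scheme exists, already for $m=2$ and budgets $\lfloor T/5\rfloor$. Regret $\epsilon T$ requires
\[
\exp\Bigl(\Omega\Bigl(\frac{\log^2(1/\epsilon)}{\log\log(1/\epsilon)}\Bigr)\Bigr)
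\]
simulator calls (Theorem~\ref{thm:main}). Hence polynomially many calls cannot give regret $\sqrt T$, $T^{3/4}$, or $T^{1-\gamma}$ for any fixed $\gamma>0$. On the hard instances an optimal adaptive spending plan exists and is trivial to follow, so all the difficulty lies in finding it (Corollary~\ref{cor:plan}). The bound extends to OLRC and to multistage stochastic linear programming in dimension two.

We then consider one budget and its \emph{pacing multiplier}, the marginal value of the budget under optimal play. We estimate it to accuracy $\delta$ with $(T/\delta)^{O(\log(1/\delta))}$ calls (Theorem~\ref{thm:upper}). For $\delta=1/T$, we prove that the exponent is optimal up to a factor $O(\log\log T)$ (Theorem~\ref{thm:price}).

Two questions are not settled here. We give no matching upper bound for two budgets. For one budget, our lower bound concerns the multiplier and does not imply a lower bound on regret.

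\paragraph{Comparison with \citep{cetin,chen,zhang}} These are the closest works, and we use their model of simulator access. \citet{chen} approximate optimal stopping by nested simulation. \citet{cetin} treat online packing, and \citet{zhang} treat convex multistage programs, by running gradient methods on the fly. All three obtain costs that are exponential in a power of $1/\epsilon$. We know of no earlier superpolynomial lower bound for a fixed number of resources.

Appendix~\ref{app:related} discusses further related work and the origins of our tools.

\section{Preliminaries}\label{sec:prelim}
An instance consists of a horizon $T$, a number $m$ of resources with budget $B$ each, and the joint law of $T$ \emph{signals} from a finite alphabet. The history $h_t$ is the list of the first $t$ signals. It determines the request of round $t$, which has reward $f_t\in[0,1]$ and cost $c_t\in[0,1]^m$. After seeing $h_t$, the learner accepts a fraction $x_t\in[0,1]$, earns $f_tx_t$, and pays $c_tx_t$. The constraints $\sum_t c_t[i]x_t\le B$ must always hold. Decisions do not affect the signals.

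The learner accesses the law only through a \emph{simulator}. Given a history, the simulator returns a fresh conditional sample of all remaining signals, or reports that the history has probability zero. Calls may be made adaptively, at any time, and on any history. We count only these calls.

\paragraph{Performance Metrics} Let $\OPT$ be the largest expected reward of an online policy that knows the law. The regret of an algorithm is $\mathfrak R_T:=\OPT-\E\sum_t f_tx_t$.

\begin{remark}[On the baseline]
Under correlation, the optimum in hindsight can exceed $\OPT$ by $\Omega(T)$ \citep[Example~1]{cetin}. Against $\OPT$, regret is caused only by ignorance of the law.
\end{remark}

\paragraph{Spending Plans} A \emph{planner} chooses amounts $B_t^{(i)}\ge0$ before round $t$, using $h_{t-1}$ and the simulator, so that $\sum_tB_t^{(i)}\le B$ always holds. A policy \emph{follows} the plan if its expected use of resource $i$ in round $t$, given $h_{t-1}$ and the plan so far, is at most $B_t^{(i)}$. The \emph{value} of the plan is the largest expected reward of a policy that knows the law and follows the plan. The plans of \citet{stradi} are the special case in which all amounts are fixed in advance.

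\paragraph{Advantage} When an algorithm queries a random object that depends on a bit, its \emph{advantage} is the total variation distance between the laws of its transcript under the two values of the bit.

\section{Online Resource Allocation with Two Budgets}\label{sec:two}
In this section we construct the hard instances. A secret bit decides whether the first block of requests should be accepted. The bit is displayed only after being masked by the parity of certain rare decisions of the optimal policy. To locate those decisions along one path, an algorithm must recover polynomially many secret bits of the same kind, one level further down. Each level shrinks the gain from knowing the bit by only a polylogarithmic factor, so there is room for about $\log(1/\epsilon)/\log\log(1/\epsilon)$ levels.

\paragraph{Parameters} Let $L$ be larger than a suitable absolute constant, and set
\begin{gather*}
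r=\lceil L^2\rceil,\qquad n=\lceil e^{L/4}\rceil,\qquad d=\lfloor n/4\rfloor,\qquad D=\Bigl\lfloor\frac{L}{64\ln r}\Bigr\rfloor,\qquad N=rnD,\\
p=\frac{r^3}{n},\qquad \pi=\frac1{4r^4},\qquad K=6r^4 .
\end{gather*}
Then $2\le D\le r$, $d^D\le2^r$, and $r^{16D}\le n$. Let $M$ be a multiple of $8nr^4$ with $M\ge16(d^DN)^2$.

\paragraph{The tree} Every internal node has one child for each triple $(\omega,\iota,k)\in\{\pm1\}\times\{0,\pm1\}\times\{1,\dots,M\}$. We write $\omega_v$ and $\iota_v$ for the first two indices of node $v$, and call $\omega_v$ its \emph{coin}. A \emph{gate} is a complete tree of depth $rn$, and its deepest nodes are its \emph{exits}. The tree of level $0$ is a single leaf. The tree of level $j\ge1$ starts with a gate, called a level-$j$ gate. Its exits with $\iota=0$ are leaves, called \emph{readouts}. Every other exit is the root of a tree of level $j-1$. We use the tree of level $D$, which has depth $N$.

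Each non-root node $v$ has a \emph{mark} $\mu_v\in\{0,\pm1\}$ and a \emph{trigger} $\beta_v\in\{0,1\}$. Their reference law makes them independent, with
\[
\Pr[\mu_v=1]=\Pr[\mu_v=-1]=p/2,\qquad \Pr[\beta_v=1]=\pi .
\]
A labeling is \emph{balanced} if, in each group of $M$ siblings with the same $(\omega,\iota)$, the pairs $(\mu,\beta)$ occur in exactly these proportions. After labeling, we reset $\mu_v=0$ whenever the depth of $v$ is a multiple of $n$, including at the root. A node is \emph{marked} if $\mu_v\ne0$.

Every tree of every level has a \emph{secret} in $\{\pm1\}$. A tree of level $0$ displays its secret. At the root of a gate with secret $\theta$, set $P=\theta$ and $\chi=0$. Along each edge $(u,v)$ of the gate, set
\begin{equation}\label{eq:update}
P_v=\begin{cases}-P_u&\text{if }\mu_u=1,\\ P_u&\text{otherwise,}\end{cases}
\qquad
\chi_v=\begin{cases}\mu_u\omega_v&\text{if }\mu_u\beta_v\ne0,\\ \chi_u&\text{otherwise.}\end{cases}
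\end{equation}
An edge with $\mu_u\beta_v\neq0$ is an \emph{overwrite}. A readout $e$ displays the bit $P_e$. At any other exit $e$, the tree below has secret $\chi_e$ if $\chi_e\ne0$, and secret $\iota_e$ otherwise. The labeling and the secret $\theta^\star$ of the whole tree thus determine one displayed bit at every leaf.

\paragraph{Prices on the tree} Set $a_0=1$ and, for $1\le j\le D$,
\begin{equation}\label{eq:scales}
\phi_j=\frac{\pi a_{j-1}}4,\qquad b_j=\frac{\phi_j}{2K+1},\qquad a_j=\frac{b_j}{3},\qquad \ell_j=2(4K)^{D-j}.
\end{equation}
Each leaf has a piecewise linear function $g:\mathbb R\to\mathbb R$ with $g(0)=0$, and a price $y$.
\begin{itemize}
\item At a level-$0$ leaf with secret $\theta$, let $g(s)=\theta s$ and $y=\theta$.
\item At a readout $e$ of a level-$j$ gate with secret $\theta$, let $g$ have slope $b_j(P_e(-1)^z-2z)$ on $[(z-\frac12)\ell_j,(z+\frac12)\ell_j]$ for integers $|z|\le K$, with the two outer pieces extended indefinitely. Let $Z$ be the sum of $\omega_v$ over the edges $(u,v)$ with $\mu_u=1$ on the path to $e$ within the gate. Let $y=b_j(\theta-2[Z])$, where $[Z]$ is $Z$ clipped to $[-K,K]$.
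\end{itemize}
Each $g$ is concave, has integer breakpoints and slopes in $[-1,1]$, and depends only on the level and the displayed bit. Also $|y|\le1$. A \emph{descent} moves to a uniformly random child until it reaches a leaf. For a node $u$, let $y(u)$ be the expected price of the leaf reached by a descent from $u$.

\paragraph{The instance} Let $T\ge e^L$ and set
\[
B=\lfloor T/5\rfloor,\qquad W=1+2rn\sum_{j=1}^D\ell_j,\qquad \nu=\lfloor B/W\rfloor,\qquad \eta=\frac1{2N},\qquad \kappa_t=\frac\eta8(1-\eta)^{-t}.
\]
Then $2N\le W\le nr^{5D}\le B$, and $\kappa_t\le\eta/4$ for $t\le N$. Fix a balanced labeling and a secret $\theta^\star$. An \emph{announcement} is a round with zero reward and zero cost. The signal of every other round is determined by the past.

The instance opens with $\nu$ requests of cost $(0,1)$ and reward $\kappa_0$. It then performs a descent from the root. Step $t$, taken from a node $u$ along an edge of a level-$j$ gate, consists of:
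\begin{enumerate}[(i)]
\item $2\nu\ell_j$ requests of cost $(1,\frac12)$ and reward $\frac12(1-\kappa_{t-1}\phi_j)$;
\item the announcement of a uniformly random child $v$ of $u$;
\item $2\nu\ell_j$ requests of cost $(1,\frac{1+\omega_v}2)$ and reward $\frac12$;
\item the announcement of whether an \emph{audit} occurs, which happens independently with probability $\eta$. If there is no audit and $v$ is a leaf, its displayed bit is announced too.
\end{enumerate}
At the first audit or leaf, a \emph{closing phase} begins. Let $\bar s=(\bar s_1,\bar s_2)$ be $(B,B)$ minus the total cost of all requests of type (iii) so far. The closing phase has $\bar s_1$ requests of cost $(1,0)$ and reward $1$. If a leaf of depth $t$ was reached with no audit, it also has $B$ requests of cost $(0,1)$, the $i$-th with reward
\[
\kappa_t\Bigl(1+g'\bigl((i-\tfrac12-\bar s_2)/\nu\bigr)\Bigr).
\]
This uses at most $2\nu W+2N+2B\le T$ rounds, and the remaining rounds are empty.

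The audits induce the learner to accept exactly one of the blocks (i) and (iii) in each step. Choosing (i) instead of (iii) costs a small fee and changes the remaining amount of resource $2$ by $\nu\ell_j\omega_v$. It is therefore a bet on the coin.

\subsection{Theoretical Results}
The proofs for this section are in Appendix~\ref{app:two}. We first show that the displayed bits hide the secret.

\begin{lemma}\label{lem:hide}
Under a uniformly random balanced labeling, every adaptive algorithm that reads fewer than $d^D$ displayed bits has advantage at most $1/4$ on $\theta^\star$.
\end{lemma}

The next lemma shows that the secret nevertheless moves the price at the root. It also shows that a bet is worth its fee exactly at the nodes where $P$ changes sign.

\begin{lemma}\label{lem:prices}
For every balanced labeling, the following hold.
\begin{enumerate}[(a)]
\item At the root of a tree of level $j$ with secret $\theta$, we have $y=a_j\theta$.
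\item Let $u$ be a non-exit node of a level-$j$ gate, and let $C(u)=\E[\omega_vy(v)]$ for a uniformly random child $v$. Then $C(u)>\phi_j$ if $\mu_u=1$, and $C(u)<\phi_j$ otherwise.
\item For a descent from the root, let $S=\sum_j\ell_jZ_j$, where $Z_j$ is the sum $Z$ in the level-$j$ gate and $j$ ranges over the levels visited. With probability at least $1-D2^{-K}$, the function $g$ of the final leaf is affine with slope $y$ on $[S-1,S+1]$.
\end{enumerate}
\end{lemma}

Together, the two lemmas give our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,\epsilon_0>0$ with the following property. Let $0<\epsilon\le\epsilon_0$, $T\ge1/\epsilon$, $m=2$, and $B=\lfloor T/5\rfloor$. Every randomized algorithm that makes at most
\[
\exp\Bigl(c_0\frac{\ln^2(1/\epsilon)}{\ln\ln(1/\epsilon)}\Bigr)
\]
simulator calls has regret $\mathfrak R_T>\epsilon T$ on some instance.
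\end{theorem}

The policy that beats the algorithm in the proof only accepts or rejects whole requests, so the theorem also holds for indivisible requests. Taking $\ln(1/\epsilon)$ to be a large constant times $\sqrt{\ln T\ln\ln T}$ gives the following.

\begin{corollary}
With two budgets, every algorithm that makes $T^{O(1)}$ simulator calls has worst-case regret at least $T\exp\bigl(-O(\sqrt{\log T\log\log T})\bigr)=T^{1-o(1)}$.
\end{corollary}

\section{The Pacing Multiplier of a Single Budget}\label{sec:one}
In this section $m=1$, and we assume the usual bound $f_t\le c_t$ on reward per unit cost. For a history $h$ of length $t$, let $c(h)=c_t$ and $R(h)=f_t/c_t$, with $0/0=0$. The empty history has $c=R=0$. Let $V(h,s)$ be the optimal expected reward from round $t$ onwards when $s$ units remain, and let $\bar V(h,s)$ be the same quantity from round $t+1$ onwards. We extend both to all real $s$ by allowing overspending at a final price of $1$ per unit. Since $R\le1$, this changes nothing for $s\ge0$.

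Both functions are concave in $s$. Let $\lambda(h,s)$ and $\bar\lambda(h,s)$ be their right derivatives. We call $\lambda(h,s)\in[0,1]$ the \emph{pacing multiplier}.

Our algorithm repeatedly improves an estimator. Suppose that a randomized procedure $\Est(h,s)$ always returns a number in $[0,1]$ within $\delta\le1/2$ of $\lambda(h,s)$. Using its output as an acceptance threshold defines a Markov chain on triples $w=(h,s,q)$. To draw a \emph{successor} of $w$, extend $h$ to $h'$ by one simulated signal, and set
\[
s'=s-c(h)\ind[R(h)>q],\qquad q'=\Est(h',s').
\]
Write $X(w)=\lambda(h,s)$ and $q(w)=q$. A state with $|h|=T$ is followed by a \emph{terminal} state with $X=q=\ind[s'<0]$. For a function $F$ on states, $\bar F(w)$ denotes its mean at a successor of $w$.

\begin{algorithm}[!htp]
\caption{$\Search(w,u)$, with parameter $\tau\in(0,1]$}\label{alg:search}
\begin{algorithmic}[1]
\While{$w$ is not terminal}
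\State Draw a fresh successor $w'$ of $w$
\State Choose \emph{propose $+1$}, \emph{propose $-1$}, or \emph{move} with probabilities $\frac{q(w')}3$, $\frac{q(w)}3$, $\frac\tau3$; otherwise do nothing
\If{the choice is \emph{move}}
\State $w\gets w'$
\ElsIf{a sign $\sigma$ is proposed}
\State Draw the points $u_1<u_2<\cdots$ of a Poisson process of rate $2$ on $[0,u]$
\State Call $\Search(w,u_1),\Search(w,u_2),\dots$ independently, stopping when one returns $-\sigma$
\State If none returns $-\sigma$, \Return $\sigma$
\EndIf
\EndWhile
\State \Return a uniformly random sign
\end{algorithmic}
\end{algorithm}

The chain has the property that $X$ is a submartingale while it is above $q$, and a supermartingale while it is below $q$. We construct a process that stays within $\delta/2$ of $q$ and is nearly a martingale except near the edges of this band. A comparison argument shows that its error is smaller than $\delta$ by a constant factor. Algorithm~\ref{alg:search} yields an unbiased estimate of this process at polynomial cost.

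\subsection{Theoretical Results}
The proofs for this section are in Appendix~\ref{app:one}. We start with one improvement step.

\begin{lemma}\label{lem:search}
Let $U=2\ln(16(T+1)/\delta)$ and $\tau=\delta/(2U)$. Let $w=(h,s,q)$, where $q$ is an output of $\Est(h,s)$, and let $u$ be uniform on $[0,U]$. Then
\[
\Bigl|\,q+\frac\delta2\,\E[\Search(w,u)]-\lambda(h,s)\Bigr|\le\frac{13}{16}\delta .
\]
The expected number of successors drawn, including in recursive calls, is at most $3(T+1)e^{4U}/\tau=(T/\delta)^{O(1)}$.
\end{lemma}

Iterating this step gives the upper bound.

\begin{theorem}\label{thm:upper}
For every $\delta\in(0,1/2]$, there is an algorithm that, given a history $h$ and a budget $s$, makes at most $(T/\delta)^{O(\log(1/\delta))}$ simulator calls and returns a number within $\delta$ of $\lambda(h,s)$ with probability at least $3/4$.
\end{theorem}

The tree of Section~\ref{sec:two} shows that this is nearly optimal.

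\begin{theorem}\label{thm:price}
Every algorithm that estimates the initial multiplier $\lambda(\varnothing,1)$ within $1/T$ with probability at least $3/4$, on every instance with one budget and $f_t\le c_t$, makes $T^{\Omega(\log T/\log\log T)}$ simulator calls in the worst case.
\end{theorem}

The instances behind Theorem~\ref{thm:price} contain requests of very small size. This is why the theorem does not yield a regret bound.

\section{Extensions}
We now apply Theorem~\ref{thm:main} to spending plans, to OLRC, and to stochastic programming.

\subsection{Finding a Spending Plan}
\begin{corollary}\label{cor:plan}
Under the assumptions of Theorem~\ref{thm:main}, for every planner that makes at most the stated number of calls, there is an instance on which its plan has value less than $\OPT-\epsilon T$, while some plan has value $\OPT$.
\end{corollary}
\begin{proof}
In our instances, each request is known one round ahead. The best way to follow a plan is therefore to take the largest $x_t\le1$ with $c_t[i]x_t\le B_t^{(i)}$ for both $i$. This is a feasible algorithm, it makes no further calls, and its reward is the value of the plan. The proof of Theorem~\ref{thm:main} applies to it. Conversely, signals carry information only in announcements, so the consumption of an optimal policy is itself a plan.
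\end{proof}

\subsection{Online Learning with Resource Constraints}
Replace each announcement by a request of zero cost whose reward encodes the signal. A learner that accepts these requests then sees the whole history, even with bandit feedback, and knows every other request before deciding on it. The comparison policy accepts all of them, and the proof is unchanged. Thus Theorem~\ref{thm:main} holds for ORA with no side information, and for OLRC with full or bandit feedback.

\subsection{Multistage Stochastic Linear Programming}
Our instances are $T$-stage stochastic linear programs with two state variables and one decision per stage. Their rewards and costs lie in $[0,1]$, their noise does not depend on the decisions, and $x_t=0$ is always feasible. Taking $\epsilon=1/T$ shows that implementing a policy within $1$ of optimal requires $T^{\Omega(\log T/\log\log T)}$ conditional samples. Hence the dependence on the number of stages is superpolynomial for every sampling algorithm, even in fixed dimension.

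\newpage
\appendix
\section*{Appendix}
The appendix has four parts:
\begin{itemize}
\item Appendix~\ref{app:related} discusses related work.
\item Appendix~\ref{app:two} proves the results for two budgets.
\item Appendix~\ref{app:one} proves the results for the pacing multiplier.
\item Appendix~\ref{app:tech} contains two general lemmas and the tail bound that we use.
\end{itemize}

\section{Related Works}\label{app:related}
\paragraph{Spending Plans and Samples} \citet{brav25,brav26} compete with strategies whose spending stays close to a given schedule. As in \citet{stradi}, the schedule is an input. \citet{balseiro} build a plan for one budget from one sample per round. \citet{ghuge} handle many resources with one sample per round, and \citet{faw} obtain nearly optimal budget requirements. These single-sample guarantees assume independent rounds.

\paragraph{Multistage Stochastic Optimization} \citet{shapiro} argued that multistage programs are intractable in general, because the known bounds for sample average approximation grow exponentially with the number of stages. \citet{swamy} give polynomial schemes for a fixed number of stages. With stagewise independent noise and fixed state dimension, stochastic dual dynamic programming needs polynomially many iterations \citep{leclere}. \citet{kearns} prove exponential lower bounds for planning with a simulator, but their actions control the transitions.

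\paragraph{Techniques} Certifying a policy by martingale prices is a form of information relaxation duality \citep{brown}. The bit $P$ in \eqref{eq:update} is a broadcast process on a tree \citep{evans}, and we compose gates by the hybrid argument of cryptography. The median recursion in Appendix~\ref{app:one} goes back to \citet{derman}. Our improvement step solves a smoothed Dynkin game, and links between such games and marginal values are classical \citep{karatzas}. Evaluating a recursion at decreasing random ranks, as Algorithm~\ref{alg:search} does, is in the spirit of \citet{nguyen}.

\section{Omitted Proofs for Two Budgets}\label{app:two}
\subsection{The Secret Is Hidden}
Until the last paragraph of this subsection, all labels are independent and follow the reference law, apart from the marks reset to zero.

Consider a complete tree of depth $in$. Fix a value of $\chi$ at the root, let the value of $P$ at the root be the unknown bit, and apply \eqref{eq:update}. A \emph{$P$-query} at a deepest node $e$ returns $P_e$, and a \emph{$\chi$-query} returns $\chi_e$.

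\begin{lemma}\label{lem:segment}
For depth $n$, an algorithm with at most one $P$-query and fewer than $d$ $\chi$-queries has advantage at most $\gamma:=e^{-r^3/5}$.
\end{lemma}
\begin{proof}
We may assume that the algorithm is deterministic and makes its $P$-query, at a node $e$. Call a node $u$ on the path to $e$ \emph{silent} if it is marked and every $\chi$-queried path through $u$ continues to a child with trigger $0$. Let $E$ be the event that a silent node exists at the end of the run.

On $E$, negate the unknown bit and the mark of the highest silent node. By \eqref{eq:update}, this changes neither $P_e$ nor the answer to any $\chi$-query of the run. Hence the transcript and the set of silent nodes stay the same. This map is a probability-preserving involution of $E$ that exchanges the two values of the bit. The advantage is therefore at most $\Pr[E^c]$.

For $b\in\{\pm1\}$, consider the run in which the $P$-query receives the fixed answer $b$, and let $E_b$ be the corresponding event. The true run is one of these two runs, so $\Pr[E^c]\le\Pr[E_1^c]+\Pr[E_{-1}^c]$.

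Fix $b$, and append a $\chi$-query at $e$. Call an edge \emph{explored} once it lies on a $\chi$-queried path. For each explored edge $(u,v)$, record $\mu_u\beta_v$. This record determines the run. Call a node $u$ on the path to $e$ \emph{quiet} if its depth is between $1$ and $n-1$, exactly one edge out of it is explored, and the value recorded for that edge is $0$. A marked quiet node is silent.

There are at most $d$ paths, so at most $d-1$ nodes have several explored edges. Let $F$ count the nodes whose first explored edge has a nonzero value. At most $dn$ nodes are examined, each with fresh labels, so $F$ is dominated by a binomial variable of mean $dnp\pi=d/(4r)$. By \eqref{eq:chernoff}, $\Pr[F\ge n/4]\le2^{-n/4}$. If $F<n/4$, there are at least $n-d-n/4\ge n/2$ quiet nodes.

The event that the record takes a given value is an intersection of events, one for each node $u$, that depend only on $\mu_u$ and the triggers of the children of $u$. These groups of labels are independent. Given the record, the quiet nodes are thus marked independently, each with probability $p(1-\pi)/(1-p\pi)\ge p/2$. It follows that
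\[
\Pr[E^c]\le2\bigl(2^{-n/4}+(1-p/2)^{n/2}\bigr)\le2\bigl(2^{-n/4}+e^{-r^3/4}\bigr)\le\gamma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:gate}
For a gate, an algorithm with fewer than $2^r$ $P$-queries and fewer than $d$ $\chi$-queries has advantage at most $2^{(r+3)r}\gamma$.
\end{lemma}
\begin{proof}
Let $\gamma_i$ be the largest advantage for depth $in$ with fewer than $2^i$ $P$-queries and fewer than $d$ $\chi$-queries, over all root values of $\chi$. Then $\gamma_0=0$.

Let $1\le i\le r$, and condition on the unknown bit and the labels down to depth $n$. The subtrees at the nodes $e$ of depth $n$ are independent oracles, with bits $P_e$ and root values $\chi_e$. Call a query sequence to one of them \emph{light} if it obeys the limits that define $\gamma_{i-1}$. Replace every subtree by its lazy version (Lemma~\ref{lem:lazy}). At most $2^i+d\le2^{r+1}$ subtrees are touched, so the law of the transcript changes by at most $2^{r+1}\gamma_{i-1}$ under each value of the unknown bit.

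The lazy subtrees can be simulated by querying only the top tree of depth $n$. We draw their labels privately. We need $\chi_e$ only after a $\chi$-query below $e$, which happens for fewer than $d$ nodes. We need $P_e$ only at the $2^{i-1}$-th $P$-query below $e$, which happens for at most one node. Lemma~\ref{lem:segment} now gives $\gamma_i\le2^{r+2}\gamma_{i-1}+\gamma$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $\Gamma_j$ be the largest advantage on the secret of a tree of level $j$ with fewer than $d^j$ reads. Then $\Gamma_0=0$. For $j\ge1$, condition on the secret and the labels of the top gate. Make the trees of level $j-1$ lazy, where a light sequence has fewer than $d^{j-1}$ reads. This changes the law of the transcript by at most $d^j\Gamma_{j-1}$ under each value of the secret.

Fewer than $d$ lazy trees ask for their secrets, and each such secret is obtained by one $\chi$-query to the gate. Reading a readout is a $P$-query, and there are fewer than $d^j\le2^r$ of these. By Lemma~\ref{lem:gate},
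\[
\Gam_j\le2^{r+1}\Gamma_{j-1}+2^{(r+3)r}\gamma .
\]
Since $D\le r$, we get $\Gamma_D\le2^{(r+3)(r+D)}e^{-r^3/5}\le1/8$.

Finally, we pass to balanced labelings. Reveal labels only as the queried paths require them, so that at most $d^DN$ are revealed. A balanced labeling samples without replacement from groups of size $M$. Each draw is thus within total variation $d^DN/M$ of the reference law. Under each value of the secret, the transcript changes by at most $(d^DN)^2/M\le1/16$. The advantage is at most $1/8+2/16=1/4$.
\end{proof}

\subsection{Prices on the Tree}
\begin{proof}[Proof of Lemma~\ref{lem:prices}]
For every balanced labeling, the variables $\omega,\iota,\mu,\beta$ met along a descent are mutually independent and have their reference laws, apart from the marks reset to zero.

(a) We use induction on $j$, the case $j=0$ being the definition. Let a descent leave a level-$j$ gate with secret $\theta$ at the exit $e$. By the induction hypothesis, the average of $y(e)$ over the three values of $\iota_e$ is
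\begin{equation}\label{eq:exit}
\tfrac13b_j(\theta-2[Z])+\tfrac23a_{j-1}\chi_e .
\end{equation}
Negating all coins in the gate negates both $[Z]$ and $\chi_e$. Hence the mean of \eqref{eq:exit} from the root of the gate is $b_j\theta/3=a_j\theta$.

(b) We have $C(u)=\E[\omega_v\cdot\eqref{eq:exit}]$ for a descent from $u$ whose first node is $v$. The first term of \eqref{eq:exit} has absolute value at most $\phi_j/3$. For the second, let $A$ be the event that no overwrite occurs in the gate after $v$. It is independent of $(\omega_v,\beta_v)$, and $\Pr[A]\ge1-rn\,p\pi=3/4$. Outside $A$, the sign $\chi_e$ is uniform and independent of $\omega_v$. Therefore
\[
\E[\omega_v\chi_e]=\Pr[A]\,\E[\omega_v\chi_v]=\Pr[A]\,\pi\mu_u .
\]
If $\mu_u=1$, then $C(u)\ge\frac12\pi a_{j-1}-\frac13\phi_j=\frac53\phi_j$. Otherwise $C(u)\le\frac13\phi_j$.

(c) The expected number of marked nodes met in a gate is at most $r^4$. By \eqref{eq:chernoff}, with probability at least $1-D2^{-K}$ every gate visited has at most $K$ of them. Assume this event.

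There is nothing to prove at a level-$0$ leaf. At a readout $e$ of level $j$, we have $|Z_j|\le K$ and
\[
|S-\ell_jZ_j|+1\le1+K\sum_{i>j}\ell_i\le\ell_j/2 ,
\]
where the last inequality follows by downward induction on $j$. So $[S-1,S+1]$ lies in the piece $z=Z_j$. The parity of $Z_j$ is that of the number of sign changes of $P$ in the gate. Hence $P_e(-1)^{Z_j}=\theta$, and the slope of this piece is $y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take $L=\ln(1/\epsilon)$. Since $\ln(d^D)=\Omega(L^2/\ln L)$, it suffices to consider an algorithm with fewer than $d^D$ calls. First fix the labeling and $\theta^\star$.

\paragraph{A comparison policy.} The policy $x^*$ accepts the opening block if $\theta^\star=-1$ and rejects it otherwise. In a step from $u$, it accepts block (i) and rejects block (iii) if $\mu_u=1$, and does the reverse otherwise. It plays the closing phase optimally. Before closing, it uses at most $\nu W\le B$ of each resource, so it is feasible.

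Let $s^*$ be its remaining budget when closing begins. Then $s_1^*=\bar s_1$. If a leaf was reached, we also have $s_2^*=\bar s_2+\nu(S-\ind[\theta^\star=-1])$. The best closing reward from a budget $s\in[0,B]^2$ is $G(s)=\min\{s_1,\bar s_1\}$ after an audit. Otherwise, up to an additive constant,
\[
G(s)=\min\{s_1,\bar s_1\}+\kappa_t\bigl(s_2+\nu\,g((s_2-\bar s_2)/\nu)\bigr).
\]

\paragraph{Martingale prices.} We define prices $(\alpha,\lambda)$ for the two resources. Consider step $t$, from $u$ to $v$.
\begin{itemize}
\item During block (iii), let $\lambda=\kappa_{t-1}(1+y(v))$ and $\alpha=\alpha^\circ:=\frac12-\frac{1+\omega_v}2\lambda$.
\item During block (i), take the conditional means of these values:
\[
\lambda=\kappa_{t-1}(1+y(u)),\qquad \alpha=\tfrac12-\tfrac12\lambda-\tfrac12\kappa_{t-1}C(u).
\]
\item If there is no audit, let $\lambda=\kappa_t(1+y(v))$ and $\alpha=\alpha'$. Here $\alpha'$ is the price in block (i) of the next step, or $\frac12$ if $v$ is a leaf.
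\item If there is an audit, let $\lambda=0$ and $\alpha=(\alpha^\circ-(1-\eta)\alpha')/\eta$.
\end{itemize}
The opening block uses the prices of the first block (i). Since $(1-\eta)\kappa_t=\kappa_{t-1}$, these prices form a martingale. Let $\Lambda$ be its value when closing begins.

We have $0\le\lambda\le\eta/2$ throughout, so $\alpha^\circ$ and $\alpha'$ lie in $[\frac12-\frac\eta2,\frac12]$. Hence $\alpha\in[0,1]$ also after an audit, and $\Lambda$ is then a supergradient of $G$ at $s^*$. Without an audit, $\Lambda$ is a supergradient on the event of Lemma~\ref{lem:prices}(c). In all cases, the defect $\Delta$ of Lemma~\ref{lem:dual} is at most $4B\le T$. Thus $\E\Delta\le TD2^{-K}<\epsilon T$.

\paragraph{Reduced rewards.} The reward of a request minus its priced cost equals
\[
-\kappa_0a_D\theta^\star\ \text{ in the opening block},\qquad
\tfrac12\kappa_{t-1}(C(u)-\phi_j)\ \text{ in block (i)},\qquad 0\ \text{ in block (iii)}.
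\]
By Lemma~\ref{lem:prices}, $x^*$ accepts every request with positive reduced reward and rejects every request with negative reduced reward. Every term of the sum in Lemma~\ref{lem:dual} is therefore nonnegative. Let $F\in[0,1]$ be the fraction of the opening block accepted by the algorithm. Keeping only the opening terms gives
\begin{equation}\label{eq:gap}
\mathfrak R_T>\nu\kappa_0a_D\,\E\bigl|F-\ind[\theta^\star=-1]\bigr|-\epsilon T .
\end{equation}

\paragraph{Averaging over instances.} Now draw the balanced labeling and $\theta^\star$ uniformly. Apart from the displayed bit, the announcements have the same law in all instances, and the requests are fixed functions of the announcements. Any simulator call, including one on a history of probability zero, can thus be answered by reading at most one displayed bit. The real signals reveal nothing during the opening block. By Lemma~\ref{lem:hide}, the expectation in \eqref{eq:gap} averages to at least $\frac12(1-\frac14)\ge\frac14$.

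Finally, $\nu\ge T/(12W)$, $W\le nr^{5D}$, $\kappa_0=1/(16rnD)$, and $a_D\ge r^{-9D}$. Using $r^{16D}\le n$,
\[
\frac{\nu\kappa_0a_D}4\ge\frac{T}{768\,rD\,n^2r^{14D}}\ge\frac T{n^3}\ge\frac{\epsilon^{3/4}T}{8}\ge2\epsilon T .
\]
Hence some instance has $\mathfrak R_T>\epsilon T$.\qed

\section{Omitted Proofs for the Pacing Multiplier}\label{app:one}
\subsection{Theoretical Guarantees of Algorithm~\ref{alg:search}}
We first establish the drift property of the chain.

\begin{lemma}\label{lem:repel}
At every non-terminal state, $X>q$ implies $\bar X\ge X$, and $X<q$ implies $\bar X\le X$.
\end{lemma}
\begin{proof}
We omit $h$ from the notation. We have $V(s)=\max_{0\le a\le c}\{Ra+\bar V(s-a)\}$. By concavity, $X=\lambda(s)$ is $R$ clipped to the interval $[\bar\lambda(s),\bar\lambda(s-c)]$. Moreover, $\bar X$ is the upper end of this interval if $R>q$, and the lower end otherwise.

Suppose $X>q$. If $R>q$, then $\bar X\ge X$. If $R\le q$, then $R<X$, so $X$ is the lower end and $\bar X=X$. Suppose instead $X<q$. If $R\le q$, then $\bar X\le X$. If $R>q$, then $R>X$, so $X$ is the upper end and $\bar X=X$.
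\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
\emph{Termination.} Excluding its recursive calls, a call makes at most $T+1$ moves, and so draws at most $C_0=3(T+1)/\tau$ successors in expectation. Even if no proposal were ever returned and all recursive calls were run, the expected number of calls at recursion depth $k$ would be at most $(2C_0u)^k/k!$. Thus $\Search$ terminates almost surely, and its expected cost is bounded uniformly over $w$ and $u\le U$.

Define
\[
\xi(w,u)=\E[\Search(w,u)],\qquad \psi(w,u)=\int_0^u\xi(w,u')\,du' .
\]
A call at rank $u'$ returns $-\sigma$ with probability $(1-\sigma\xi(w,u'))/2$. By Poisson thinning, a proposal $\sigma$ at $w$ survives all ranks up to $u$ with probability
\begin{equation}\label{eq:survive}
e^{-u+\sigma\psi(w,u)} .
\end{equation}

\emph{Cost.} Let $C(u)$ be the supremum over $w$ of the expected total number of successors drawn by $\Search(w,u)$. By \eqref{eq:survive}, survival to rank $u'\le u$ is at most $e^{2(u-u')}$ times as likely as survival to rank $u$. In each call, at most one proposal survives to rank $u$. Hence the expected number of its proposals that survive to rank $u'$ is at most $e^{2(u-u')}$, and only these can make a call at rank $u'$. Therefore
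\[
C(u)\le C_0+\int_0^u2e^{2(u-u')}C(u')\,du' .
\]
Gr\"onwall's inequality, applied to $e^{-2u}C(u)$, gives $C(u)\le C_0e^{4u}$.

\emph{Drift.} At a non-terminal state, put $I^+=\bar q\,e^{-u+\psi}$ and $I^-=q\,e^{-u-\psi}$. One iteration returns $\pm1$ with probability $I^\pm/3$, and moves to a successor with probability $\tau/3$. Hence
\[
(\tau+I^++I^-)\,\xi=\tau\bar\xi+I^+-I^- .
\]
It follows that, for almost every $u$,
\[
\frac{\partial}{\partial u}(I^+-I^-)=\xi\,(I^++I^-)-(I^+-I^-)=\tau(\bar\xi-\xi).
\]
Let $Y(w)=q(w)+\tau\psi(w,U)$. Since $\tau U=\delta/2$, this is the estimate in the lemma, and $|Y-q|\le\delta/2$. At $u=0$ we have $I^+-I^-=\bar q-q$. Integrating up to $U$ gives
\begin{equation}\label{eq:drift}
\bar Y-Y=\bar q\,e^{-U+(Y-q)/\tau}-q\,e^{-U-(Y-q)/\tau}.
\end{equation}

\emph{Comparison.} We show by induction on $k$ that $X-Y\le\frac34\delta+ke^{-U/2}$ at every state that is $k$ moves from termination. For $k=0$, we have $X=q=Y$. For $k\ge1$, there are three cases.
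\begin{itemize}
\item If $X\le q$, then $X-Y\le\delta/2$.
\item If $Y>q+\delta/4$, then $X-Y\le\frac34\delta$, because $X\le q+\delta$.
\item Otherwise, Lemma~\ref{lem:repel} gives $X\le\bar X$, and \eqref{eq:drift} gives $Y\ge\bar Y-e^{-U/2}$. The induction hypothesis applies to $\bar X-\bar Y$.
\end{itemize}
The same argument with all signs reversed bounds $Y-X$. Since $k\le T+1$ and $(T+1)e^{-U/2}=\delta/16$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Call a procedure \emph{$\delta$-good} if, at every $(h,s)$, it returns a number in $[0,1]$ that is within $\delta$ of $\lambda(h,s)$ with probability at least $3/4$. The constant $1/2$ is $\frac12$-good. We turn a $\delta$-good procedure making at most $Q$ calls into a $\frac78\delta$-good procedure making at most $(T/\delta)^{O(1)}(Q+1)$ calls. Repeating this $O(\log(1/\delta))$ times proves the theorem.

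Suppose first that $\Est$ is always within $\delta$. Draw $q=\Est(h,s)$. Average $512$ independent copies of $q+\frac\delta2\Search(w,u)$, each with a fresh uniform $u$, and clip the result to $[0,1]$. By Lemma~\ref{lem:search} and Hoeffding's inequality, the error exceeds $\frac78\delta$ with probability at most $2e^{-4}<1/20$. By Markov's inequality, there is $A=(T/\delta)^{O(1)}$ such that more than $A$ successors are drawn with probability at most $1/20$. Stop and return $q$ if this limit would be exceeded.

Now implement $\Est$ as the median of $O(\log A)$ runs of the $\delta$-good procedure, so that it fails with probability at most $1/(20(A+1))$. Compare it with the ideal procedure that replaces each failed output by the exact multiplier. The two executions agree except with probability $1/20$. The total failure probability is at most $3/20$, and the number of simulator calls is $O(A(Q+1)\log A)$.
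\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}
Let $T$ be large and take $L=2\ln T$, so that $n=\lceil\sqrt T\rceil$. Use the labeled tree of Section~\ref{sec:two}, keeping only the children with $\omega=-1$. An overwrite at $u$ now sets $\chi=-\mu_u$. Lemma~\ref{lem:hide} still holds, since we have only removed possible queries.

\paragraph{The instance.} Set $\ell_j=(4rn)^{-j}$. We define numbers $o_j$ and $a_j$ recursively below, starting from $o_0=0$ and $a_0=1$. We obtain $\phi_j$ and $b_j$ from $a_{j-1}$ as in \eqref{eq:scales}.

The signals describe a descent, followed by the displayed bit of the final leaf. At each non-exit node of a level-$j$ gate, there is one request of cost $\ell_j$ and reward per unit cost $\frac12(1+\frac23o_{j-1}-\phi_j)$. At the leaf, a closing phase implements a concave function $G$ on $[0,2]$:
\begin{itemize}
\item At a level-$0$ leaf with secret $\theta$, its slope is $\frac12(1+\theta)$.
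\item At a readout $e$ of level $j$, its slope is $\frac12\bigl(1+b_j(P_e(-1)^z+2z)\bigr)$ on the interval $|1-s-z\ell_j|\le\ell_j/2$, for $z=0,\dots,K$. The two outer pieces are extended to cover $[0,2]$.
\end{itemize}
Each linear piece of length at most $1$ is implemented by one request. The instance thus needs at most $N+K+3\le T$ rounds.

Let $x^*$ accept at $u$ if $\chi_u=-1$, or if $\chi_u=0$ and $\mu_u=1$, and reject otherwise. At a readout $e$ of level $j$, let $Z$ be the number of requests that $x^*$ accepted in that gate, capped at $K$. Set $y=b_j(P_e(-1)^Z+2Z)$. At a level-$0$ leaf, set $y=\theta$. Extend $y$ to all nodes by averaging over descents.

\paragraph{The price at a root.} We claim that the root of a tree of level $j$ with secret $\theta$ has $y=o_j+a_j\theta$, where $o_j\in[-1,1]$ and $a_j>0$ do not depend on the balanced labeling. This holds for $j=0$. If it holds for $j-1$, the average of $y(e)$ over $\iota_e$ at an exit is
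\begin{equation}\label{eq:exit2}
\tfrac13b_j\bigl(P_e(-1)^Z+2Z\bigr)+\tfrac23(o_{j-1}+a_{j-1}\chi_e).
\end{equation}
The law of $(\theta P_e,Z,\chi_e)$ depends neither on $\theta$ nor on the labeling. So the mean of \eqref{eq:exit2} has the claimed form, with $a_j=\frac13b_j\E[\theta P_e(-1)^Z]$. This defines $o_j$ and $a_j$, and $|o_j|\le1$ because $|y|\le1$.

With probability at least $3/4-2^{-K}\ge2/3$, the descent meets no overwrite and at most $K$ marks in the gate. In that case $\theta P_e(-1)^Z=1$. Hence $b_j/9\le a_j\le b_j/3$, and
\[
a_D\ge r^{-9D}\ge1/n>2/T .
\]

\paragraph{Optimality of $x^*$.} Let $u$ be a non-exit node of a level-$j$ gate, and let $A$ be as in the proof of Lemma~\ref{lem:prices}(b). Later overwrites have uniform signs, so for a descent from $u$,
\[
\E[\chi_e]=\Pr[A]\,\bigl((1-\pi|\mu_u|)\chi_u-\pi\mu_u\bigr).
\]
This is at most $-\frac34\pi$ when $x^*$ accepts, and nonnegative when $x^*$ rejects. The first term of \eqref{eq:exit2} is at most $\phi_j/3$ in absolute value. Thus $y(u)-\frac23o_{j-1}$ is at most $-\frac53\phi_j$ when $x^*$ accepts, and at least $-\frac13\phi_j$ when it rejects. Under the martingale price $\frac12(1+y(u))$, the policy $x^*$ therefore accepts exactly the requests with positive reduced reward.

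The policy spends at most $rn\sum_{i>j}\ell_i\le\ell_j/3$ before level $j$, and at most $1/3$ in total before closing. For every initial budget within $\ell_D/10$ of $1$, it is thus feasible and ends in the interior of a piece of $G$ with slope $\frac12(1+y)$. By Lemma~\ref{lem:dual} with $\Delta=0$, it is optimal for all these budgets. Differentiating its value gives
\[
\lambda(\varnothing,1)=\tfrac12(1+o_D+a_D\theta^\star).
\]

An estimate within $1/T$ therefore determines $\theta^\star$, so a successful algorithm has advantage at least $1/2$. Each simulator call reads at most one displayed bit. By Lemma~\ref{lem:hide}, at least $d^D=T^{\Omega(\log T/\log\log T)}$ calls are needed.\qed

\section{Technical Lemmas}\label{app:tech}
We use the standard Chernoff bound for a sum $F$ of independent Bernoulli variables:
\begin{equation}\label{eq:chernoff}
\Pr[F\ge x]\le2^{-x}\qquad\text{whenever }x\ge6\,\E F .
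\end{equation}

\begin{lemma}\label{lem:dual}
Suppose that an instance ends with a closing phase whose requests are known when it begins. Let $G(s)$ be the best closing reward from a remaining budget $s$. Let $x^*$ be a feasible policy that leaves $s^*$ and closes optimally. Let $\Lambda$ be a bounded random vector known when closing begins, and put
\[
\Lambda_t=\E[\Lambda\mid h_t],\qquad \Delta=\sup_s\bigl\{G(s)-G(s^*)-\langle\Lambda,s-s^*\rangle\bigr\},
\]
where $s$ ranges over the possible remaining budgets. Then the expected reward of $x^*$ exceeds that of any algorithm $x$ by at least
\[
\E\sum_{t\text{ before closing}}\bigl(f_t-\langle\Lambda_t,c_t\rangle\bigr)(x_t^*-x_t)-\E\Delta .
\]
\end{lemma}
\begin{proof}
If $x$ leaves $s$, then $s-s^*=\sum_tc_t(x_t^*-x_t)$, with sums over the rounds before closing. The difference in rewards is at least
\[
\sum_tf_t(x_t^*-x_t)+G(s^*)-G(s)\ \ge\ \sum_t\bigl(f_t-\langle\Lambda,c_t\rangle\bigr)(x_t^*-x_t)-\Delta .
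\]
For a fixed instance, the decisions of round $t$ are conditionally independent of the later signals given $h_t$. We may therefore replace $\Lambda$ by $\Lambda_t$ in expectation.
\end{proof}

For the last lemma, let $O_1$ and $O_{-1}$ be random functions between finite sets. Fix a family of \emph{light} query sequences that is closed under taking prefixes. The \emph{lazy version} of $O_b$ answers from a sample of $O_1$ for as long as the queries form a light sequence. At the first query that breaks this condition, it reads $b$. It then continues with a sample of $O_b$ conditioned on the answers already given, or arbitrarily if these have probability zero.

\begin{lemma}\label{lem:lazy}
Consider independent oracles, each distributed as $O_b$ for its own pair $(O_1,O_{-1})$ and its own fixed bit $b$. Suppose that, for each pair, every algorithm that uses only light sequences has advantage at most $\gamma$. If an algorithm touches at most $Q$ oracles, then replacing all oracles by their lazy versions changes the law of its transcript by at most $Q\gamma$ in total variation.
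\end{lemma}
\begin{proof}
First consider one oracle. Up to the first query that breaks lightness, the two transcripts are within $\gamma$ by assumption. Given a common such prefix, their continuations have the same law by construction. The full transcripts are therefore within $\gamma$.

In general, let $H_i$ be the experiment in which the first $i$ oracles touched are lazy and the others are not. Condition on the run up to the first contact with the $i$-th oracle. This oracle is independent of that run and of all the other oracles. The case of one oracle shows that $H_{i-1}$ and $H_i$ are within $\gamma$. Summing over $i\le Q$ proves the lemma.
\end{proof}

\end{document}
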